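\documentclass[preprint,1p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\bi}{\mbf{i}}
\newcommand{\bj}{\mbf{j}}
\newcommand{\bh}{\mbf{h}}
\newcommand{\bt}{\mbf{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Functional Central Limit Theorem and its Bootstrap Version for Hilbert Space Valued Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bucchia and Wendler proved a functional central limit theorem for $\rho$-mixing random fields in a Hilbert space, and a joint limit theorem for the dependent wild bootstrap. Both theorems are derived here from one elementary argument. By conditioning on the multipliers rather than on the data, the original and the bootstrap samples are treated as a single weighted sum, and no long-run variance estimator has to be studied. The necessary moment and maximal inequalities are proven in full. As a consequence, the bootstrap is valid under the moment and mixing assumptions of the functional central limit theorem alone, and for bandwidths $o(n)$ instead of $o(\sqrt n)$.
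\end{abstract}

\begin{keyword}
functional central limit theorem \sep dependent wild bootstrap \sep Hilbert space \sep mixing random fields
\MSC[2020] 60F17 \sep 60G60 \sep 62G09
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Limit theorems for random fields}
This paper is concerned with the partial sum process of a stationary random field $(X_\bj)_{\bj\in\Z^d}$ with values in a Hilbert space. Tests for a change in the mean on an unknown rectangle are functionals of this process. To calibrate them, one needs a functional central limit theorem (FCLT) and a way of simulating its limit. Bucchia and Wendler \cite{BW} supplied both for $\rho$-mixing fields. Earlier results include the FCLT of Deo \cite{deo} for real-valued $\varphi$-mixing fields, the central limit theorem of Tone \cite{tone} for Hilbert space valued fields, and the work of Sharipov et al.\ \cite{STW} on time series.

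The proof of the FCLT in \cite{BW} starts from Zhang's Rosenthal inequality \cite{zhang} and M\'oricz's maximal inequality \cite{moricz}. It extends Deo's characterization of the Brownian sheet to $\R^k$, verifies its tightness condition, and passes to infinite dimensions by a lemma of Chen and White \cite{CW}. A variant indicated in \cite{BW} takes the convergence of the covariances from \cite{tone} and keeps the other steps. We know of no other proof.

Our aim is a short proof of both theorems which uses none of these results. Apart from basic facts on characteristic functions and weak convergence, it needs the Riesz--Thorin theorem, the inequalities of Khintchine and Davydov, and the formula for Gaussian fourth moments. Each is stated where it is used.

Several of our devices are classical. The comparison with randomly signed sums in Lemma \ref{le:mom} is due to Bradley \cite{bradley92} and to Bryc and Smole\'nski \cite{BS}; see also \cite{PG,zhang}. For the use of interpolation see \cite{BB}, and for the iteration over the coordinates see \cite{bradley07,BW}. The passage from scalars to vectors by Gaussian projection goes back to Marcinkiewicz and Zygmund. Lemma \ref{le:max} is a case of the inequality in \cite{moricz}, which we prove by the dyadic method of Rademacher and Menshov. Lemma \ref{le:clt} uses Bernstein blocks in one coordinate direction, as does \cite{tone}.

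Section 1.2 explains the main simplification, which concerns the bootstrap, and section 1.3 fixes the notation. The theorems are stated in section 2 and proven in section 3.

\subsection{Bootstrap with dependent multipliers}
Let $Q_n=\{1,\ldots,n\}^d$ and $\mu=\E X_{\mbf 0}$. The version of Shao's dependent wild bootstrap \cite{shao} studied in \cite{BW} imitates the process
\[
S_n(\bt)=n^{-d/2}\sum_{\mbf 1\le\bj\le\lfloor n\bt\rfloor}(X_\bj-\mu),\qquad \bt\in[0,1]^d,
\]
by the replicates
\[
S^\star_{n,k}(\bt)=n^{-d/2}\sum_{\mbf 1\le\bj\le\lfloor n\bt\rfloor}V_{n,k}(\bj)\{X_\bj-\hat\mu(\bj)\},\qquad k=1,\ldots,K.
\]
The \emph{dependent multiplier fields} $V_{n,1},\ldots,V_{n,K}$ with bandwidth $q=q_n$ are centered Gaussian fields on $Q_n$. These fields and the sample $(X_\bj)_{\bj\in Q_n}$ are mutually independent, and
\begin{equation}\label{eq:omega}
\cov\{V_{n,k}(\bi),V_{n,k}(\bj)\}=\omega\{(\bi-\bj)/q\},\qquad
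\sum_{\bj\in\{-n,\ldots,n\}^d}|\omega(\bj/q)|=\mathcal O(q^d),
\end{equation}
where $\omega$ is bounded, symmetric and continuous at zero, with $\omega(\mbf 0)=1$. Two estimators $\hat\mu$ are allowed. The first is the sample mean. The second depends on an arbitrary random block $\hat C_n\subset Q_n$ with $\varepsilon_1n^d\le\#\hat C_n\le(1-\varepsilon_2)n^d$ for fixed $\varepsilon_1,\varepsilon_2>0$. In that case $\hat\mu(\bj)$ is the average of the observations over whichever of $\hat C_n$ and $Q_n\setminus\hat C_n$ contains $\bj$.

Given the data, the replicates are Gaussian, and their covariances are kernel estimators of the long-run variance. The proof in \cite{BW} therefore shows that these estimators are consistent, building on \cite{BH}, and combines the conditional limit with the FCLT along subsequences. The consistency proof is the reason for its stronger moment and mixing assumptions and for the restriction $q=o(\sqrt n)$. A similar restriction occurs in the joint limit theorem of B\"ucher and Kojadinovic \cite{BK} for empirical processes.

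We condition on the multipliers instead. Up to a negligible centering term, a linear combination of coordinates of $(S_n,S^\star_{n,1},\ldots,S^\star_{n,K})$ is then a weighted sum of the mixing field. Its conditional variance is a quadratic expression in Gaussian variables, which is easy to control. Thus one central limit argument gives the limits of all $K+1$ processes and their independence, and the FCLT is the case $K=0$. Multipliers have been treated as weights before in proofs of tightness, namely in \cite[Lemmas 5 and 6]{BW} and, for Banach space valued time series, by Heinrichs and Rodr\'iguez \cite{HR}. Both papers identify the limit by conditioning on the data.

\subsection{Notations}
Inequalities and integer parts of vectors are taken coordinatewise, and $\lambda$ is Lebesgue measure. A block is a product of $d$ intervals $(s_i,t_i]$, or the intersection of such a product with $\Z^d$. For $A\subset(0,1]^d$, let $A_n=\{\bj\in\Z^d:\bj/n\in A\}$. For a family $y=(y_\bj)$ in a normed space and a block $U\subset\Z^d$, put
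\[
M(y,U)=\max_{B\subset U,\ B\text{ a block}}\Big\|\sum_{\bj\in B}y_\bj\Big\|.
\]

Throughout, $H$ is a separable real Hilbert space with orthonormal basis $(e_i)$, and $P_m$ is the projection onto the span of the $e_i$ with $i\le m$. It acts componentwise on the Hilbert space $H^{K+1}$. We write $\|Y\|_p=(\E\|Y\|^p)^{1/p}$, and $\E_V$ for the conditional expectation given $V$. As in \cite{BW}, $D_H([0,1]^d)$ is the space of $H$-valued functions which have quadrant limits and are continuous from above, with the Skorokhod metric. About this metric we only need that it is dominated by the uniform distance $\|x-y\|_\infty$.

Let $S$ be a positive self-adjoint nuclear operator on $H$. A Brownian sheet with covariance operator $S$ is a continuous centered Gaussian process $W$ on $[0,1]^d$ with
\[
\E\sprod{W(\mbf s),x}\sprod{W(\bt),y}=\lambda\big((\mbf 0,\mbf s]\cap(\mbf 0,\bt]\big)\sprod{Sx,y},\qquad x,y\in H.
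\]
Its increments over disjoint blocks $B$ are thus independent, with covariance operators $\lambda(B)S$. To construct it, take $W=\sum_i\sqrt{\kappa_i}\,\beta_iu_i$, where the $u_i$ are orthonormal eigenvectors of $S$ with eigenvalues $\kappa_i$ and the $\beta_i$ are independent standard real Brownian sheets. The series converges in mean square for the uniform norm, because $\sum_i\kappa_i\E\|\beta_i\|_\infty^2<\infty$.

For $\sigma$-algebras $\mathcal F,\mathcal G$, let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\Pr(A\cap B)-\Pr(A)\Pr(B)|$, and let $\rho(\mathcal F,\mathcal G)$ be the supremum of the correlations between real variables in $L^2(\mathcal F)$ and $L^2(\mathcal G)$. The mixing coefficients of the field are
\begin{align*}
\alpha_{1,1}(r)&=\sup\big\{\alpha\big(\sigma(X_\bi),\sigma(X_\bj)\big):\ \|\bi-\bj\|_\infty\ge r\big\},\\
\rho_\R(r)&=\sup\rho\big(\sigma(X_\bj:j_i\in I),\,\sigma(X_\bj:j_i\in J)\big),
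\end{align*}
where the last supremum is over $i\in\{1,\ldots,d\}$ and all sets $I,J\subset\Z$ at distance at least $r$. These sets may be interlaced. In \cite{bradley07,tone}, $\rho_\R$ is denoted by $\rho'$.

\section{Main results}

\subsection{Functional central limit theorem}
The first result is Theorem 1 of \cite{BW}.

\begin{theorem}\label{thm:fclt}
Let $(X_\bj)_{\bj\in\Z^d}$ be strictly stationary with values in $H$ and mean $\mu$. Suppose that $\rho_\R(r)\to0$ as $r\to\infty$ and that, for some $\delta>0$,
\[
\E\|X_{\mbf 0}\|^{2+\delta}<\infty,\qquad\sum_{m\ge1}m^{d-1}\alpha_{1,1}(m)^{\delta/(2+\delta)}<\infty.
\]
Then the series
\begin{equation}\label{eq:S}
\sprod{Sx,y}=\sum_{\bh\in\Z^d}\E\sprod{X_{\mbf 0}-\mu,x}\sprod{X_\bh-\mu,y},\qquad x,y\in H,
\end{equation}
converges absolutely and defines a positive self-adjoint nuclear operator $S$. Moreover, $S_n\Rightarrow W$ in $D_H([0,1]^d)$, where $W$ is a Brownian sheet with covariance operator $S$.
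\end{theorem}

\subsection{Dependent wild bootstrap}
The second result contains Theorem 2 of \cite{BW}.

\begin{theorem}\label{thm:boot}
Under the assumptions of Theorem \ref{thm:fclt}, let $K\in\N$ and define $S^\star_{n,1},\ldots,S^\star_{n,K}$ as in section 1.2, with either estimator $\hat\mu$. If $q_n\to\infty$ and $q_n=o(n)$, then
\[
(S_n,S^\star_{n,1},\ldots,S^\star_{n,K})\Rightarrow(W_0,W_1,\ldots,W_K)\quad\text{in }D_H([0,1]^d)^{K+1},
\]
where $W_0,\ldots,W_K$ are independent copies of $W$.
\end{theorem}

\begin{remark}
In \cite{BW} it is assumed in addition that $\E\|X_{\mbf 0}\|^{4+2\delta}<\infty$, that the summability condition also holds for the coefficients $\alpha_{2,2}$ between pairs of observations, and that $q_n=o(\sqrt n)$. The limit theorem for the bootstrapped change-point statistics \cite[Corollary 3]{BW} uses these assumptions only through the joint convergence above, so it extends in the same way.
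\end{remark}

\begin{remark}
The condition $q_n=o(n)$ cannot be relaxed to $q_n=\mathcal O(n)$. If $q_n=n$, $\omega\equiv1$ and $\hat\mu$ is the sample mean, then $V_{n,k}$ is constant on $Q_n$ and $S^\star_{n,k}(\mbf 1)=0$.
\end{remark}

\section{Proofs}

Both estimators $\hat\mu$ are translation equivariant, so we may assume $\mu=0$. Put $p=\min(2+\delta,3)$. We allow $K=0$, in which case there are no multipliers. Write $V_0\equiv1$ and $V_k=V_{n,k}$ for $1\le k\le K$. The letter $C$ denotes constants which do not depend on $n$, $m$, $\bh$ or the sets over which we sum.

\subsection{Preliminary results}

\begin{lemma}\label{le:mom}
Let $A\subset\Z^d$ be finite and let $V$ be a random vector independent of $(X_\bj)_{\bj\in A}$. Let $Y_\bj=g_\bj(X_\bj,V)$ be random elements of a separable Hilbert space with $\|Y_\bj\|_p<\infty$ and $\E_VY_\bj=0$. Then
\begin{equation}\label{eq:mom}
\Big\|\sum_{\bj\in A}Y_\bj\Big\|_p^2\le C\sum_{\bj\in A}\|Y_\bj\|_p^2,
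\end{equation}
where $C$ depends only on $d$, $p$ and $\rho_\R(\cdot)$.
\end{lemma}

\begin{proof}
On complex $\mathcal G$-measurable variables, the operator $\eta\mapsto\E(\eta|\mathcal F)-\E\eta$ has norm at most $\rho(\mathcal F,\mathcal G)$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz--Thorin theorem \cite{grafakos}, norm bounds $a$ in $L^2$ and $b$ in $L^\infty$ imply the bound $a^{2/u}b^{1-2/u}$ in $L^u$. Hence
\begin{equation}\label{eq:RT}
\|\E(\eta|\mathcal F)-\E\eta\|_u\le2\rho(\mathcal F,\mathcal G)^{2/u}\|\eta\|_u,\qquad2\le u<\infty.
\end{equation}
Fix $r\in\N$ with $2\rho_\R(r)^{2/p}\le1/2$.

Fix a coordinate $i$ and consider finitely many centered real variables $\eta_s\in L^p$, where $\eta_s$ is a function of $(X_\bj:j_i=s)$. Assume first that all indices $s$ are congruent modulo $r$. Given signs $\epsilon_s=\pm1$, let $\eta_+$ and $\eta_-$ be the sums of the $\eta_s$ with $\epsilon_s=1$ and $\epsilon_s=-1$, respectively. Let $\mathcal F$ be generated by the $\eta_s$ with $\epsilon_s=1$. Since $\eta_+=\E(\eta_+-\eta_-|\mathcal F)+\E(\eta_-|\mathcal F)$, \eqref{eq:RT} gives
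\[
\|\eta_+\|_p\le\|\eta_+-\eta_-\|_p+\tfrac12\|\eta_-\|_p.
\]
Adding the same inequality with $+$ and $-$ interchanged, we obtain
\[
\Big\|\sum_s\eta_s\Big\|_p\le\|\eta_+\|_p+\|\eta_-\|_p\le4\Big\|\sum_s\epsilon_s\eta_s\Big\|_p.
\]
Khintchine's inequality \cite{grafakos} states that, for real $a_s$, the average of $|\sum\epsilon_sa_s|^p$ over all signs is at most $C(\sum a_s^2)^{p/2}$. Averaging $p$-th powers and using the triangle inequality in $L^{p/2}$ therefore yields
\begin{equation}\label{eq:layers}
\Big\|\sum_s\eta_s\Big\|_p^2\le C\Big\|\sum_s\eta_s^2\Big\|_{p/2}\le C\sum_s\|\eta_s\|_p^2.
\end{equation}
For arbitrary indices $s$, split the sum into $r$ residue classes; this only changes $C$. Now apply \eqref{eq:layers} for $i=1,\ldots,d$ in turn, grouping the sum by $j_1$, each group by $j_2$, and so on. This proves \eqref{eq:mom} for real $Y_\bj$ and constant $V$.

For real $Y_\bj$ and general $V$, apply this case conditionally on $V$:
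\[
\Big\|\sum_\bj Y_\bj\Big\|_p^2\le C\Big\|\sum_\bj(\E_V|Y_\bj|^p)^{2/p}\Big\|_{p/2}\le C\sum_\bj\|Y_\bj\|_p^2.
\]
For $Y_\bj$ in $\R^m$, adjoin to $V$ an independent standard Gaussian vector $N$ and apply the real case to $\sprod{N,Y_\bj}$. Since $\|\sprod{N,Y}\|_p=\|N_1\|_p\|Y\|_p$ for every $Y$ independent of $N$, \eqref{eq:mom} follows with the same constant. Letting $m\to\infty$ gives the general case by monotone convergence.
\end{proof}

\begin{lemma}\label{le:max}
Let $U\subset\Z^d$ be a block and let $Y=(Y_\bj)_{\bj\in U}$ be random elements of a separable Hilbert space. If $\|\sum_{\bj\in B}Y_\bj\|_p\le c\,(\#B)^{1/2}$ for all blocks $B\subset U$, then $\|M(Y,U)\|_p\le Cc\,(\#U)^{1/2}$, where $C$ depends only on $d$ and $p$.
\end{lemma}

\begin{proof}
We may take $U=\prod_i\{1,\ldots,n_i\}$. Call a block $\prod_i\big((a_i-1)2^{l_i},a_i2^{l_i}\big]$ with $a_i\in\N$ dyadic of level $\mbf l\in\{0,1,\ldots\}^d$. The block $U$ contains at most $\prod_in_i2^{-l_i}$ of these. Every interval of positive integers is the disjoint union of its maximal dyadic subintervals, and at most two of them have any given length. So every block in $U$ is a disjoint union of dyadic blocks, with at most $2^d$ of each level. We use the bound
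\begin{equation}\label{eq:union}
\Big\|\max_{s\le m}|\eta_s|\Big\|_p\le m^{1/p}\max_{s\le m}\|\eta_s\|_p
\end{equation}
on each level. As $p>2$, this gives
\[
\|M(Y,U)\|_p\le2^dc\prod_{i=1}^d\ \sum_{l\ge0:\,2^l\le n_i}(n_i2^{-l})^{1/p}\,2^{l/2}\le Cc\prod_{i=1}^dn_i^{1/2}.\qedhere
\]
\end{proof}

The coefficients $\alpha_{1,1}$ enter only through the next lemma. Put $\Gamma_\bh(x,y)=\E\sprod{X_{\mbf 0},x}\sprod{X_\bh,y}$.

\begin{lemma}\label{le:cov}
There are numbers $\gamma_\bh$ with $\sum_\bh\gamma_\bh<\infty$ and $|\Gamma_\bh(x,y)|\le\gamma_\bh\|x\|\|y\|$. The operator $S$ in \eqref{eq:S} is positive, self-adjoint and nuclear.
\end{lemma}

\begin{proof}
Davydov's inequality \cite{davydov} states that
\[
|\cov(\eta,\zeta)|\le C\alpha\big(\sigma(\eta),\sigma(\zeta)\big)^{\delta/(2+\delta)}\|\eta\|_{2+\delta}\|\zeta\|_{2+\delta}
\]
for real $\eta,\zeta$. It gives the first claim, since there are $\mathcal O(m^{d-1})$ points $\bh$ with $\|\bh\|_\infty=m$. Thus $S$ is bounded, and it is self-adjoint because $\Gamma_\bh(x,y)=\Gamma_{-\bh}(y,x)$. By dominated convergence,
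\[
\E\sprod{S_n(\mbf 1),x}^2=\sum_\bh\Gamma_\bh(x,x)\prod_{i=1}^d(1-|h_i|/n)^+\longrightarrow\sprod{Sx,x}.
\]
Hence $S$ is positive, and $\sum_i\sprod{Se_i,e_i}\le\liminf_n\E\|S_n(\mbf 1)\|^2<\infty$ by Fatou's lemma and Lemma \ref{le:mom}.
\end{proof}

We now turn to weighted sums. Let $V$ be the vector of all the multipliers. Fix step functions $f_0,\ldots,f_K:(0,1]^d\to H$, that is, finite sums of functions $x1_B$ with $x\in H$ and $B$ a block. For Borel sets $A\subset(0,1]^d$, define
\[
L_n(A)=n^{-d/2}\sum_{\bj\in A_n}\sum_{k=0}^KV_k(\bj)\sprod{f_k(\bj/n),X_\bj},\qquad
\sigma^2(A)=\sum_{k=0}^K\int_A\sprod{Sf_k,f_k}\,d\lambda.
\]
We omit the argument if $A=(0,1]^d$. In the next two lemmas, constants may depend on the $f_k$.

\begin{lemma}\label{le:var}
For every block $B\subset(0,1]^d$, we have $\E_VL_n(B)^2\to\sigma^2(B)$ in $L^1$.
\end{lemma}

\begin{proof}
Expanding the square gives $\E_VL_n(B)^2=\sum_{\bh\in\Z^d}\sum_{k,l=0}^KT_n(\bh,k,l)$, where
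\[
T_n(\bh,k,l)=n^{-d}\sum_{\bj:\ \bj,\bj+\bh\in B_n}V_k(\bj)V_l(\bj+\bh)\,\Gamma_\bh\Big(f_k\Big(\frac\bj n\Big),f_l\Big(\frac{\bj+\bh}n\Big)\Big).
\]
We have $\E|T_n(\bh,k,l)|\le C\gamma_\bh$. By dominated convergence in $\bh$, it is enough to show for fixed $\bh,k,l$ that
\begin{equation}\label{eq:T}
T_n(\bh,k,l)\longrightarrow1_{\{k=l\}}\int_B\Gamma_\bh(f_k,f_k)\,d\lambda\quad\text{in }L^2.
\end{equation}

The mean of $V_k(\bj)V_l(\bj+\bh)$ is $0$ if $k\ne l$, is $1$ if $k=l=0$, and is $\omega(\bh/q)\to1$ if $k=l\ge1$. All but $\mathcal O(n^{d-1})$ points $\bj\in B_n$ satisfy $\bj+\bh\in B_n$ and $f_l((\bj+\bh)/n)=f_l(\bj/n)$. By the convergence of Riemann sums, $\E T_n(\bh,k,l)$ therefore tends to the right-hand side of \eqref{eq:T}.

It remains to bound the variance, which is zero if $k=l=0$. Put $w(\bj)=\omega(\bj/q)$. Centered jointly Gaussian variables satisfy $\cov(ab,a'b')=\E aa'\,\E bb'+\E ab'\,\E ba'$. Hence the covariance of $V_k(\bi)V_l(\bi+\bh)$ and $V_k(\bj)V_l(\bj+\bh)$ equals
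\[
\begin{cases}
w(\bi-\bj)&\text{if exactly one of $k,l$ is }0,\\
w(\bi-\bj)^2+1_{\{k=l\}}w(\bi-\bj-\bh)\,w(\bi-\bj+\bh)&\text{if }k,l\ge1.
\end{cases}
\]
All these values of $w$ are correlations, so the covariance is at most $|w(\bi-\bj)|+|w(\bi-\bj+\bh)|$ in absolute value. Summing over $\bi$ and $\bj$ and using \eqref{eq:omega}, we get $\var T_n(\bh,k,l)\le C(q/n)^d\to0$.
\end{proof}

\begin{lemma}\label{le:clt}
As $n\to\infty$, we have $\E e^{\ii L_n}\to e^{-\sigma^2/2}$.
\end{lemma}

\begin{proof}
Fix $m\ge2$, let $n\ge m^2$, and consider the separated slabs
\[
B^s=\Big(\frac{s-1}m,\frac sm-\frac1{m^2}\Big]\times(0,1]^{d-1},\qquad s=1,\ldots,m.
\]
Let $R$ be the rest of $(0,1]^d$, so that $\lambda(R)=1/m$, and put $\eta_s=L_n(B^s)$. Each of the sets $B^s_n$ and $R_n$ has at most $2n^d/m$ points. By Lemma \ref{le:mom} and the definition of $\sigma^2$,
\begin{equation}\label{eq:small}
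\|\eta_s\|_p\le Cm^{-1/2},\qquad\|L_n(R)\|_p\le Cm^{-1/2},\qquad\sigma^2(R)\le C/m.
\end{equation}

The sets $B_n^s$ are at distance at least $n/m^2$ from each other in the first coordinate. Conditionally on $V$, we may thus use \eqref{eq:RT} with $u=2$ to split off one factor at a time:
\[
\Big|\E_V\prod_{s=1}^me^{\ii\eta_s}-\prod_{s=1}^m\E_Ve^{\ii\eta_s}\Big|\le2m\rho_\R(n/m^2).
\]
Let $v_s=\E_V\eta_s^2$. Since $\E_V\eta_s=0$ and $2<p\le3$, Taylor's formula shows that $\E_Ve^{\ii\eta_s}$ differs from $1-v_s/2$ by at most $\E_V|\eta_s|^p$, and that $e^{-v_s/2}$ differs from it by at most $v_s^{p/2}\le\E_V|\eta_s|^p$. Therefore
\[
\big|\E_Ve^{\ii\eta_s}-e^{-\sigma^2(B^s)/2}\big|\le2\E_V|\eta_s|^p+|v_s-\sigma^2(B^s)|.
\]
For numbers in the unit disc, $|\prod a_s-\prod b_s|\le\sum|a_s-b_s|$. Taking expectations and using \eqref{eq:small}, we conclude that
\[
\big|\E e^{\ii L_n}-e^{-\sigma^2/2}\big|\le C(m^{-1/2}+m^{1-p/2})+2m\rho_\R(n/m^2)+\sum_{s=1}^m\E|v_s-\sigma^2(B^s)|.
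\]
The last two terms vanish as $n\to\infty$, by the mixing assumption and Lemma \ref{le:var}. Now let $m\to\infty$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems \ref{thm:fclt} and \ref{thm:boot}]
The assertions about $S$ are contained in Lemma \ref{le:cov}. Define, with values in $H^{K+1}$,
\[
\xi_\bj=\big(V_0(\bj)X_\bj,\ldots,V_K(\bj)X_\bj\big),\qquad Z_n(\bt)=n^{-d/2}\sum_{\mbf 1\le\bj\le\lfloor n\bt\rfloor}\xi_\bj,\qquad Z=(W_0,\ldots,W_K),
\]
and denote the components of $Z_n$ by $Z_{n,0}=S_n,Z_{n,1},\ldots,Z_{n,K}$. We first show that $Z_n\Rightarrow Z$. To this end, we discretize the argument and the value of a path $z$ at the same time:
\[
(\Phi_mz)(\bt)=P_mz(\lfloor m\bt\rfloor/m).
\]

For finitely many $\bt_a\in[0,1]^d$ and $x_{k,a}\in H$, take $f_k=\sum_ax_{k,a}1_{(\mbf 0,\bt_a]}$. Then $\sum_{k,a}\sprod{x_{k,a},Z_{n,k}(\bt_a)}=L_n$, while $\sum_{k,a}\sprod{x_{k,a},W_k(\bt_a)}$ is centered Gaussian with variance $\sigma^2$. By Lemma \ref{le:clt} and L\'evy's continuity theorem, any finitely many of the real variables $\sprod{e_i,Z_{n,k}(\bt)}$ converge jointly in law to their counterparts for $Z$. The path $\Phi_mz$ is a continuous function of finitely many such coordinates of $z$. Hence
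\begin{equation}\label{eq:fidi}
\Phi_mZ_n\Rightarrow\Phi_mZ\quad\text{for every }m.
\end{equation}

Next, Lemmas \ref{le:mom} and \ref{le:max} give, for every block $U\subset Q_n$,
\begin{equation}\label{eq:M}
\begin{aligned}
\|M(\xi,U)\|_p&\le C(\#U)^{1/2},\\
\|M(\xi-P_m\xi,U)\|_p&\le C(\#U)^{1/2}\|X_{\mbf 0}-P_mX_{\mbf 0}\|_p.
\end{aligned}
\end{equation}
Consider the $dm$ slabs $U^{i,s}=\{\bj\in Q_n:(s-1)/m<j_i/n\le s/m\}$, where $1\le i\le d$ and $1\le s\le m$. For $n\ge m$, each has at most $2n^d/m$ points. Changing $\lfloor m\bt\rfloor/m$ into $\bt$ one coordinate at a time adds $d$ blocks to the range of summation, each contained in one slab. So
\[
\|Z_n-\Phi_mZ_n\|_\infty\le n^{-d/2}\Big\{d\max_{i,s}M(\xi,U^{i,s})+M(\xi-P_m\xi,Q_n)\Big\}.
\]
By \eqref{eq:union}, \eqref{eq:M} and dominated convergence,
\begin{equation}\label{eq:approx}
\sup_{n\ge m}\E\|Z_n-\Phi_mZ_n\|_\infty\le C\big(m^{1/p-1/2}+\|X_{\mbf 0}-P_mX_{\mbf 0}\|_p\big)\xrightarrow{m\to\infty}0.
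\end{equation}
Also $\|Z-\Phi_mZ\|_\infty\to0$ almost surely, because the paths of $Z$ are uniformly continuous and $P_m$ tends to the identity uniformly on their compact ranges. A bounded Lipschitz function $F$ on $D_H([0,1]^d)^{K+1}$ is also Lipschitz for the uniform distance. Hence, by \eqref{eq:fidi} and \eqref{eq:approx}, all three terms on the right of
\begin{align*}
|\E F(Z_n)-\E F(Z)|\le{}&\E|F(Z_n)-F(\Phi_mZ_n)|+|\E F(\Phi_mZ_n)-\E F(\Phi_mZ)|\\
&+\E|F(\Phi_mZ)-F(Z)|
\end{align*}
vanish when first $n\to\infty$ and then $m\to\infty$. This proves $Z_n\Rightarrow Z$. The case $K=0$ is Theorem \ref{thm:fclt}.

For Theorem \ref{thm:boot}, it remains to account for the estimated mean. For $k\ge1$,
\[
Z_{n,k}(\bt)-S^\star_{n,k}(\bt)=n^{-d/2}\sum_{\mbf 1\le\bj\le\lfloor n\bt\rfloor}V_k(\bj)\hat\mu(\bj).
\]
Both estimators have the form $\hat\mu=a+b1_{\hat C_n}$, with $b=0$ for the sample mean. The size restriction on $\hat C_n$ implies $\|a\|+\|b\|\le Cn^{-d}M(X,Q_n)$. Since the intersection of two blocks is a block,
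\[
\|Z_{n,k}-S^\star_{n,k}\|_\infty\le Cn^{-3d/2}M(X,Q_n)\,M(V_k,Q_n).
\]
By \eqref{eq:M}, $\|M(X,Q_n)\|_p\le Cn^{d/2}$. By \eqref{eq:omega}, the sum of $V_k$ over a block $B\subset Q_n$ is centered Gaussian with variance at most $Cq^d\#B$, so Lemma \ref{le:max} gives $\|M(V_k,Q_n)\|_p\le C(qn)^{d/2}$. The Cauchy--Schwarz inequality now yields
\[
\E\|Z_{n,k}-S^\star_{n,k}\|_\infty\le C(q/n)^{d/2}\longrightarrow0,
\]
and $(S_n,S^\star_{n,1},\ldots,S^\star_{n,K})$ has the same limit as $Z_n$.
\end{proof}

\end{document}
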